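# On the worst case performance of the steepest descent algorithm for nearly quadratic and self-concordant functions

Claude

*Autonomous unpublished manuscript*

**Abstract** With Chebyshev step lengths, steepest descent minimizes a convex quadratic with condition number $C$ in $\mathcal O(\sqrt C\log(1/\varepsilon))$ iterations. For general smooth strongly convex functions, no predetermined positive step lengths bring the exponent of $C$ below $0.786$. We show that the exponent $1/2$ is nevertheless stable. Let $0<\eta\le 1/4$, and assume that the Hessian lies everywhere between $(1-\delta)H$ and $(1+\delta)H$, where $H$ has known eigenvalue bounds with ratio $C$ and $\delta\le c_0\eta^8$ for an absolute constant $c_0$. Then the Chebyshev steps, suitably ordered and raised to the power $1-\eta$, solve the problem in $\mathcal O(C^{1/2+\eta}\log(1/\varepsilon))$ iterations. The Hessians need not commute.

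An adaptive version applies to convex functions with a compact level set and known regularity constants. For self-concordant functions with initial gap $\Delta$ it needs $\mathcal O(\sqrt C\,(\Delta\,\mathrm{polylog}\,C+\log(1/\varepsilon)))$ iterations. Up to logarithms, it has the dimension-free rate $k^{-2}$ for quasi-self-concordant functions such as the logistic loss, and $k^{-3/2}$ for functions with a Lipschitz third derivative.

**Mathematics Subject Classification** 90C25 (main) · 65K05 · 68Q25

## 1 Introduction

Consider the problem
$$(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),$$
where $f$ is convex and twice continuously differentiable, with optimal value $f^*$. A steepest descent algorithm is an iteration
$$x^{k+1}=x^k-\lambda_k\nabla f(x^k),\qquad \lambda_k>0. \tag{1}$$
For strongly convex functions and $\varepsilon\in(0,1)$ we use the stopping rule
$$f(x)-f^*\le\varepsilon^2\,(f(x^0)-f^*). \tag{2}$$

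Gonzaga [10] showed that, for quadratic $f$, a suitable list of step lengths gives (1) essentially the worst case bound of the conjugate gradient method. The list consists of inverses of Chebyshev roots, a choice that goes back to Young [23]. The proof treats each eigenvector separately. This is impossible when the Hessian changes from point to point, because a long step then turns a small coupling between eigenvectors into a large error. We want to know whether the bound survives such couplings.

Given $0<\mu\le L$, set $C=L/\mu$. We call $f$ **$\delta$-nearly quadratic** if there is a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that
$$(1-\delta)H\preceq\nabla^2f(x)\preceq(1+\delta)H\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$
An example is $\sum_i\psi_i(a_i^Tx)$, where the $a_i$ span $\mathbb R^n$ and $|\psi_i''-1|\le\delta$. The perturbation allowed by (3) is large when compared with $\mu$, since its norm may be $\delta C\mu$. Conditions of this type also hold locally for the standard function classes in the theory of Newton's method.

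**The problem.** Knowing $\mu$, $L$ and $\delta$, but not $H$, find step lengths with which (1) satisfies (2) in about $\sqrt C\log(1/\varepsilon)$ iterations, for every $\delta$-nearly quadratic function and every initial point.

### 1.1 Complexity results

For general smooth strongly convex functions, the silver step lengths of Altschuler and Parrilo [3] need $\mathcal O(C^{\vartheta}\log(1/\varepsilon))$ iterations, where $\vartheta=\log_{1+\sqrt2}2\approx0.786$. Without strong convexity their rate is $k^{-1/\vartheta}\approx k^{-1.27}$. Both exponents are optimal for predetermined positive steps [12, 14, 22], although adaptive choices can improve on the silver rate [1].

The fully accelerated order is known under special structure. Random steps attain it asymptotically for separable functions and some related classes [4]. Long constant steps attain it, up to logarithms, for logistic regression with linearly separable data [20, 21].

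The work closest to ours concerns the stability of Chebyshev steps. Lebedev and Finogenov [13] found an order of the steps that controls rounding errors. Agarwal, Goel and Zhang [2] bounded all partial products in this order and showed that additive errors are amplified by at most a power of $C$. They also observed acceleration in experiments on logistic regression. He and Jiang [11] and Liu, Zeng and Zhang [15] used steps of Chebyshev type to find $\varepsilon$-stationary points of nonconvex functions in about $\varepsilon^{-7/4}$ iterations. They assume a Lipschitz Hessian, which controls the variation of the Hessian in the Euclidean operator norm. We know of no earlier analysis of Chebyshev steps that tolerates (3) with $\delta$ independent of $C$.

We prove the following bounds, none of which depends on the dimension.

- **Nearly quadratic functions (Theorem 1).** For $\delta$ below an absolute constant, an explicit periodic sequence of steps satisfies (2) in $\mathcal O(C^{1/2+\mathcal O(\delta^{1/8})}\log(2/\varepsilon))$ iterations. The bound is $\mathcal O(\sqrt C\log(2/\varepsilon))$ when $\delta$ is at most a small multiple of $\log^{-8}(2C)$.
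- **Self-concordant functions (Theorem 2, Corollary 2).** Assume that the initial level set is compact and that the Hessian eigenvalues lie in $[\mu,L]$ on it. With $\Delta=f(x^0)-f^*$, an adaptive choice of steps satisfies (2) in $\mathcal O(\sqrt C(\Delta\log^{26}(2C)+\log(2/\varepsilon)))$ iterations.
- **Convex functions with a compact level set (Theorem 3, Corollary 2).** Up to logarithms, the same algorithm has the rate $k^{-2}$ of Nesterov's method for quasi-self-concordant functions. The rate is $k^{-3/2}$ for a Lipschitz third derivative and $k^{-4/3}$ for a Lipschitz Hessian.

The constants that define each class are assumed known. Every algorithm generates a single sequence (1), with no momentum and no discarded iterates.

Two devices are used. Raising the Chebyshev steps to a power slightly below one creates damping at every scale of the spectrum (Sect. 2). Expanding the nonlinearity along the binary tree of the steps prevents the long steps from amplifying it (Sect. 3). Section 4 treats the adaptive algorithm, and Sect. 5 applies it to the classes above.

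## 2 Tools

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $\|v\|_M^2=v^TMv$. Fix $\eta\in(0,1/4]$ and an integer $j\ge1$, and set
$$\gamma=1-\eta,\qquad \rho=4^\gamma\in[2\sqrt2,4),\qquad N=2^j,\qquad \tau=\rho^j .$$

**Dyadic intervals.** A dyadic interval of level $k$ is a set of integers $(u2^k,(u+1)2^k]\subset(0,N]$ with $u$ an integer. For $1\le t\le N$, the level $\ell(t)$ is the largest $\ell$ such that $2^\ell$ divides $t$. Set
$$t^\pm=t\pm2^{\ell(t)},\qquad B_t=(t^-,t].$$
The following facts are immediate from binary expansions, and familiar from Fenwick's data structure [9].

- $B_N=(0,N]$, and the sets $B_t$ with $t<N$ are exactly the left halves of dyadic intervals.
- For $t<N$, the right half that matches $B_t$ is $(t,t^+]$.
- The indices $s$ with $t\in B_s$ are $t,t^+,t^{++},\dots,N$.

**Chebyshev steps.** Give $(0,N]$ the angle $\pi/4$. If a dyadic interval $B$ has angle $\alpha(B)$, give its left half the angle $\pi/2-\alpha(B)/2$ and its right half the angle $\alpha(B)/2$. Define
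$$h_t=1/\sin^2\alpha(\{t\}).$$
For $\nu=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, every dyadic interval satisfies
$$\prod_{t\in B}(1-h_t\nu)=1-\frac{\sin^2(|B|\varphi)}{\sin^2\alpha(B)} . \tag{4}$$
This follows by induction from the identity
$$\Big(1-\frac{y}{\sin^2(\alpha/2)}\Big)\Big(1-\frac{y}{\cos^2(\alpha/2)}\Big)=1-\frac{4y(1-y)}{\sin^2\alpha}.$$
For $B=(0,N]$ the product (4) is the Chebyshev polynomial $T_N(1-2\nu)$. So the $h_t$ are the Chebyshev steps for $[0,1]$, arranged in the manner of [13].

Since $\alpha(B_t)\in[\pi/4,\pi/2)$, the product (4) over a left half has modulus at most one. Since $\alpha(\{t\})=2^{-\ell(t)}\alpha(B_t)$,
$$0.4\cdot4^{\ell(t)}\le h_t\le2\cdot4^{\ell(t)} . \tag{5}$$

For $0\le s<t\le N$, let $P_{s,t}(\nu)=\prod_{s<i<t}(1-h_i\nu)$. Let $\ell(s,t)$ be the highest level of an index strictly between $s$ and $t$, or $0$ if there is none. The next lemma is a pointwise relative of the uniform bounds in [2, 13].

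**Lemma 1** *Let $\nu\in(0,1]$.*

*(i) If $(s,t]$ is dyadic, then $|P_{s,t}(\nu)|\le\min\{1,\,5/((t-s)^2\nu)\}$.*

*(ii) For all $s<t$, $|P_{s,t}(\nu)|\le\max\{1,\,8\cdot4^{\ell(s,t)}\nu\}$.*

*Proof* (i) The set $(s,t-1]$ is a disjoint union of left halves, so $|P_{s,t}|\le1$. Let $m=t-s$, let $\alpha$ be the angle of $(s,t]$, and assume that $y=m^2\nu\ge5$. Divide (4) by its last factor. As $\sin^2(\alpha/m)\le2.5\sin^2\alpha/m^2$,
$$|P_{s,t}(\nu)|\le\frac{\sin^2(\alpha/m)}{\sin^2\alpha\,\big(\nu-\sin^2(\alpha/m)\big)}\le\frac{2.5}{y-2.5}\le\frac5y .$$

(ii) Assume that $t>s+1$, and let $m$ be the index of highest level strictly between $s$ and $t$. The set $(m,t-1]$ is a disjoint union of left halves, so it suffices to bound the product over $(s,m]$. If $s=m^-$, this set is itself a left half.

Otherwise $s\in B_m$, and there is a chain $s=s_0<\dots<s_r=m$ with $s_{i+1}=s_i^+$. Set $\ell_i=\ell(s_i)$ and $b_i=\alpha(B_{s_i})$, and let $a_i$ be the angle of $(s_i,s_{i+1}]$. Then
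$$a_i=\pi/2-b_i=2^{\ell_i-\ell_{i+1}}b_{i+1},\qquad a_i\le b_i .$$
The product over $(s_i,s_{i+1}]$ is $1-z_i$, where $z_i=\sin^2(2^{\ell_i}\varphi)/\sin^2a_i$.

We bound this factor in two ways. By concavity, $\sin a_i\ge2^{\ell_i-\ell_{i+1}}/\sqrt2$, and hence $0\le z_i\le2\cdot4^{\ell_{i+1}}\nu$. Also, because $\sin x/x$ decreases,
$$|1-z_i|\le\cot^2a_i=\frac{\sin^2b_i}{\sin^2a_i}\le\frac{b_i^2}{a_i^2}=4^{\ell_{i+1}-\ell_i}\frac{b_i^2}{b_{i+1}^2}.$$

Factors with $4^{\ell_{i+1}}\nu\le1$ have modulus at most one. The first remaining factor, if any, has modulus at most $2\cdot4^{\ell_{i+1}}\nu$. For the factors after it, the second bound telescopes to at most $4\cdot4^{\ell_r-\ell_{i+1}}$. □

**The step lengths.** The **block of order $j$** consists of the $N-1$ steps
$$\lambda_t=h_t^{\,\gamma},\qquad t=1,\dots,N-1,$$
taken in this order. For example, the block of order 2 is $\sin^{-2\gamma}(5\pi/16)$, $\sin^{-2\gamma}(3\pi/16)$, $\sin^{-2\gamma}(7\pi/16)$. Define
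$$p_{s,t}(w)=\prod_{s<i<t}(1-\lambda_iw),\qquad q_{s,t}(w)=\sum_{s<i<t}\lambda_i\,p_{i,t}(w)=\frac{1-p_{s,t}(w)}w ,$$
and abbreviate $p=p_{0,N}$ and $q=q_{0,N}$.

**Lemma 2** *Let $w\in(0,1]$.*

*(i) If $(s,t]$ is dyadic of level $k$, then $|p_{s,t}(w)|\le\min\{1,5/(\rho^kw)\}$.*

*(ii) For all $s<t$,*
$$|p_{s,t}(w)|\lesssim\max\{1,\rho^{\ell(s,t)}w\}\,\exp\big(-\eta\,(t-s)\,w^{1/(2\gamma)}/20\big).$$

*(iii) For $t<N$, the polynomials $q_{t^-,t}$, $q_{t^-,t+1}$ and $q_{t-1,t^+}$ have modulus $\lesssim\min\{\rho^{\ell(t)},1/w\}$ at $w$. Likewise, $|q(w)|\lesssim\min\{\tau,1/w\}$.*

*(iv) $1-p(w)^2\gtrsim\min\{1,\tau w\}$.*

*Proof* For $0<u\le1$ we have $1-u^\gamma\le1-u\le(1-u)^\gamma e^{-\eta u}$. For $u>1$, apply this to $1/u$ and multiply by $u^\gamma$. Thus
$$|1-u^\gamma|\le|1-u|^\gamma e^{-\eta\min\{u,1/u\}},\qquad u>0 .$$
Writing $w=\nu^\gamma$, we obtain
$$|p_{s,t}(w)|\le|P_{s,t}(\nu)|^\gamma\exp\Big(-\eta\sum_{s<i<t}\min\{h_i\nu,\,1/(h_i\nu)\}\Big). \tag{6}$$
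Lemma 1(i) now gives (i).

(ii) Choose $\ell\ge0$ with $4^\ell\nu\in(1/4,1]$. At least $(t-s)\sqrt\nu/2-1$ indices strictly between $s$ and $t$ have level $\ell$. By (5), each of them contributes at least $1/10$ to the sum in (6). Apply Lemma 1(ii).

(iii) By (i) and (5), the corresponding products $p_{\cdot,\cdot}$ have modulus at most $12$, which gives the bound $13/w$. Omitting its last index, a dyadic interval of level $k$ has total step length at most
$$\sum_{\ell<k}2^{k-\ell}\rho^\ell\le3\rho^k.$$
So the steps in each listed polynomial add up to at most $5\rho^{\ell(t)}$, where $t=N$ in the case of $q$. If $5\rho^{\ell(t)}w\le1$, all factors $1-\lambda_iw$ lie in $[0,1]$, and the polynomial lies between $0$ and this sum. Otherwise $13/w\lesssim\rho^{\ell(t)}$.

(iv) If $3\tau w\le1$, all factors of $p$ lie in $[0,1]$, and $p(w)\le1-\lambda_{N/2}w\le1-\tau w/10$.

Otherwise $N^2\nu\ge1/5$. The set $(0,N-1]$ is the union of left halves of lengths $2^i$, $0\le i<j$, whose angles are at least $3\pi/8$. By (4),
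$$|P_{0,N}(\nu)|\le1-\tfrac12\sin^2(2^i\varphi)\qquad\text{for each } i<j.$$
Take the largest $i<j$ with $2^i\varphi\le\pi/2$. Either $2^i\varphi>\pi/4$, or $i=j-1$ and $\sin(2^i\varphi)\ge N\sqrt\nu/\pi$. In both cases $1-|P_{0,N}(\nu)|\gtrsim1$, and (6) completes the proof. □

**Weights.** The iterates move much faster just after a long step than just before it. The following weights record this. Let $\beta=1+\eta$ and $W((0,N])=1$. Give the left half of a dyadic interval $B$ the weight $\beta W(B)$, and its right half the weight $\beta W(B)/\rho$. Explicitly,
$$W\big((u2^k,(u+1)2^k]\big)=\beta^{j-k}\rho^{-S(u)},$$
where $S(u)$ is the sum of the binary digits of $u$.

Set $\omega_t=W(B_t)$, and let $W_k(t)$ be the weight of the dyadic interval of level $k$ that contains $t$. By construction,
$$W_k(t)\le(\rho/\beta)^{k-\ell(t)}\,\omega_t,\qquad 0\le k\le j, \tag{7}$$
with equality for $k\le\ell(t)$. Finally, set
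$$a_k(s)=\min\{1,\rho^{\ell(s)-k}\},\qquad b_k(s,t)=\max\{1,\rho^{\ell(s,t)-k}\}.$$

**Lemma 3** *For $1\le t\le N$ and $0\le k<j$,*
$$\sum_{s\ge1:\ 2^k\le t-s<2^{k+1}}a_k(s)\,b_k(s,t)\,\omega_s\ \lesssim\ W_k(t).$$

*Proof* Let $I_0$ be the dyadic interval of level $k$ containing $t$. Each $s$ in the sum belongs to $I_1$ or $I_2$, the first and second intervals of level $k$ to the left of $I_0$, when these exist. Let $m_i$ be the last index of $I_i$, and set $\kappa_i=\rho^{\ell(m_i)-k}\ge1$. The identity $S(u+1)=S(u)+1-\ell(u+1)$ gives
$$\kappa_iW(I_i)=\rho\,W(I_{i-1}). \tag{8}$$
The only indices strictly between $s$ and $t$ that can have level at least $k$ are $m_1$ and $m_2$.

For $s\in I_i\setminus\{m_i\}$ we therefore have $b_k(s,t)\le\kappa_1\cdots\kappa_i$. The corresponding sets $B_s$ are distinct dyadic subintervals of $I_i$, so
$$\sum_{s\in I_i\setminus\{m_i\}}a_k(s)\,\omega_s\le W(I_i)\sum_{d\ge1}\Big(\frac{\beta(1+1/\rho)}\rho\Big)^d\lesssim W(I_i),$$
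because the ratio is at most $0.6$.

For $s=m_i$ we have $b_k(s,t)\le\kappa_1\cdots\kappa_{i-1}$, and $\omega_s\le\kappa_iW(I_i)$ by (7).

Thus $I_i$ contributes $\lesssim\kappa_1\cdots\kappa_iW(I_i)$, which equals $\rho^iW(I_0)$ by (8). □

## 3 A perturbed quadratic problem

Let $0\preceq H\preceq I$ and $M=H+I/\tau$. Given $x_1,g\in\mathbb R^n$, consider a map
$$F(x)=g+H(x-x_1)+e(x),$$
where
$$e(x_1)=0,\qquad\|e(x)-e(y)\|_{M^{-1}}\le\delta\,\|x-y\|_M\quad\text{for all }x,y. \tag{9}$$
We apply one block of order $j$:
$$x_{t+1}=x_t-\lambda_tF(x_t),\qquad t=1,\dots,N-1 .$$
If $e=0$, the total displacement is $\bar d=-q(H)g$, which behaves like the regularized Newton step $-M^{-1}g$. We show that the perturbation changes it very little.

**Lemma 4** *There is an absolute constant $c_0>0$ such that, if $\delta\le c_0\eta^8$ and $r=\|g\|_{M^{-1}}$, then*
$$\|x_N-x_1-\bar d\|_M\lesssim\delta\eta^{-8}r,\qquad\|F(x_N)-p(H)g\|_{M^{-1}}\lesssim\delta\eta^{-8}r, \tag{10}$$
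$$\max_t\|x_t-x_1\|_M\lesssim j(1+\eta)^j\eta^{-4}r. \tag{11}$$

Note that the bounds (10) do not depend on the length of the block.

*Proof* **Expansion along the tree.** Define $E_s=e(x_s)-e(x_{s^+})$ for $s<N$, and $E_N=g+e(x_N)$. Telescoping along $t,t^+,t^{++},\dots,N$ gives
$$g+e(x_t)=\sum_{s:\ t\in B_s}E_s .$$
So $E_s$ acts as a constant force during the steps of $B_s$. Solving the linear recursion for $x_t-x_1$,
$$x_t-x_1=-\sum_{s=1}^NG_{t,s}(H)E_s,\qquad 
G_{t,s}=\sum_{i\in B_s,\ i<t}\lambda_ip_{i,t}=
\begin{cases}0,&t\le s^-,\\ q_{s^-,t},&s^-<t\le s,\\ p_{s,t}\,q_{s^-,s+1},&t>s.\end{cases} \tag{12}$$

For a polynomial $G$, let $[G]=\max_{0\le w\le1}(w+1/\tau)|G(w)|$, so that $\|G(H)v\|_M\le[G]\,\|v\|_{M^{-1}}$. For $t<N$, set
$$z_t=\|x_{t^+}-x_t\|_M,\qquad K(t,s)=[G_{t^+,s}-G_{t,s}].$$
By (9) and (12),
$$z_t\le K(t,N)\,\|E_N\|_{M^{-1}}+\delta\sum_{s<N}K(t,s)\,z_s . \tag{13}$$
We shall prove that
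$$\sum_{s<N}K(t,s)\,\omega_s\lesssim\eta^{-7}\omega_t,\qquad K(t,N)\lesssim\eta^{-4}\omega_t . \tag{14}$$

**Bounds for the factors.** Let $0\le k<j$ and $y=\rho^kw$. If $\tilde q$ is one of the three polynomials attached to an index $t<N$ in Lemma 2(iii), then $[\tilde q]\lesssim1$ and
$$(w+1/\tau)\,|\tilde q(w)|\lesssim a_k(t)\,(1+y). \tag{15}$$
If $t-s\ge2^k$, Lemma 2(ii) gives
$$|p_{s,t}(w)|\lesssim b_k(s,t)\,(1+y)\exp\big(-\eta y^{1/(2\gamma)}/20\big). \tag{16}$$
Moreover,
$$(1+y)^i\exp\big(-\eta y^{1/(2\gamma)}/20\big)\lesssim\eta^{-2i},\qquad y\ge0,\quad i=2,3. \tag{17}$$

In particular, $[G_{v,s}]\lesssim\eta^{-4}a_k(s)b_k(s,v)$ when $2^k\le v-s<2^{k+1}$. Let $(u,v]$ be a dyadic interval of level $m$. For $k<m$ we have $W_k(v)=(\beta/\rho)^{m-k}W((u,v])$, so Lemma 3 yields
$$\sum_{u<s<v}[G_{v,s}]\,\omega_s\lesssim\eta^{-4}\sum_{k<m}W_k(v)\lesssim\eta^{-4}\,W((u,v]). \tag{18}$$

**Proof of (14).** Fix $t<N$ and split the indices $s$ into four groups.

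*(a) $s<t$.* By (12),
$$G_{t^+,s}-G_{t,s}=-w\;q_{t-1,t^+}\;p_{s,t}\;q_{s^-,s+1}.$$
If $2^k\le t-s<2^{k+1}$, then (15)–(17) give $K(t,s)\lesssim\eta^{-6}a_k(t)a_k(s)b_k(s,t)$. By Lemma 3 and (7),
$$\sum_{s<t}K(t,s)\,\omega_s\lesssim\eta^{-6}\sum_ka_k(t)W_k(t)\le\eta^{-6}\omega_t\Big(\sum_{i\ge1}(\beta/\rho)^i+\sum_{i\ge0}\beta^{-i}\Big)\lesssim\eta^{-7}\omega_t .$$

*(b) $s=t$.* The difference is $p_{t,t^+}\,q_{t^-,t+1}-q_{t^-,t}$. By Lemma 2(i) and (iii), $K(t,t)\lesssim1$.

*(c) $t<s<t^+$.* Here $G_{t,s}=0$. By (18), these indices contribute $\lesssim\eta^{-4}W((t,t^+])\le\eta^{-4}\omega_t$.

*(d) $s\ge t^+$.* If $s^-\ge t^+$, then $K(t,s)=0$. Otherwise $B_s$ contains both $t$ and $t^+$, and
$$G_{t^+,s}-G_{t,s}=p_{s^-,t}\;q_{t-1,t^+}.$$
Let $2^k\le t-s^-<2^{k+1}$. Then $\ell(t)\le k<\ell(s)$ and $b_k(s^-,t)=1$, so (15)–(17) give
$$K(t,s)\lesssim\eta^{-4}\rho^{\ell(t)-k}.$$
The dyadic interval of level $k+1$ containing $t$ is the leftmost one in $B_s$. With (7), this gives
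$$\omega_s=\beta^{k+1-\ell(s)}W_{k+1}(t)\le\rho^{k+1-\ell(t)}\beta^{\ell(t)-\ell(s)}\omega_t .$$
Hence $K(t,s)\omega_s\lesssim\eta^{-4}\beta^{\ell(t)-\ell(s)}\omega_t$. These indices $s$ have distinct levels, so together they contribute $\lesssim\eta^{-5}\omega_t$. The case $s=N$, where $\omega_N=1$, gives the second part of (14).

**Conclusion.** Let $Z=\max_{t<N}z_t/\omega_t$ and $\tilde r=\|E_N\|_{M^{-1}}$. By (13) and (14),
$$Z\lesssim\eta^{-4}\tilde r+\delta\eta^{-7}Z.$$
For small $c_0$ it follows that $Z\lesssim\eta^{-4}\tilde r$. Now apply (12) with $t=N$, and (18) with the interval $(0,N]$:
$$\|x_N-x_1+q(H)E_N\|_M\lesssim\delta\eta^{-4}Z\lesssim\delta\eta^{-8}\tilde r. \tag{19}$$
As $[q]\lesssim1$, we get $\|x_N-x_1\|_M\lesssim\tilde r$, and then $\|e(x_N)\|_{M^{-1}}\lesssim\delta\tilde r$ by (9). Since $E_N=g+e(x_N)$, a small $c_0$ ensures that $\tilde r\le2r$. So (19) gives the first bound in (10). The second follows from
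$$F(x_N)-p(H)g=H(x_N-x_1-\bar d)+e(x_N).$$

Finally, $\|x_t-x_N\|_M$ is bounded by a sum of at most $j$ terms $z_s$, each at most $\beta^jZ$. This proves (11). □

We can now state the main result. We decrease $c_0$ if necessary, so that $c_0\le1$ and the second norm in (10) is at most $r/4$.

**Theorem 1** *Let $\eta\in(0,1/4]$, and let $f$ be $\delta$-nearly quadratic with $\delta\le c_0\eta^8$. Let $j$ be the smallest integer with $4^{(1-\eta)j}\ge20C$. From any initial point, the steepest descent algorithm with the step lengths*
$$h_t^{1-\eta}/L,\qquad t=1,\dots,2^j-1,$$
*repeated periodically, satisfies the stopping rule (2) within*
$$15\,C^{1/2+\eta}\,\big\lceil\log_2(2/\varepsilon)\big\rceil$$
*iterations.*

*Proof* Scale the variables so that $L=1$. At the first point $x_1$ of a block, set $g=\nabla f(x_1)$ and $F=\nabla f$. Since $H\preceq M$, condition (3) implies (9).

The eigenvalues of $H$ are at least $20/\tau$, so $\|p(H)\|\le1/4$ by Lemma 2(i). By (10), each block at least halves $\|\nabla f\|_{M^{-1}}$.

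We also have $\frac{20}{21}(1-\delta)M\preceq\nabla^2f\preceq(1+\delta)M$, and hence
$$\frac{\|\nabla f(x)\|^2_{M^{-1}}}{2(1+\delta)}\le f(x)-f^*\le\frac{21\,\|\nabla f(x)\|^2_{M^{-1}}}{40(1-\delta)} .$$
After $i$ blocks, therefore, $f(x)-f^*\le4^{1-i}(f(x^0)-f^*)$. Each block has fewer than $2(20C)^{1/(2\gamma)}\le15\,C^{1/2+\eta}$ steps. □

The choices $\eta=(\delta/c_0)^{1/8}$ and $\eta=1/(4+\log C)$ give the two forms announced in the introduction.

**Corollary 1** *For $\delta$-nearly quadratic functions, predetermined step lengths satisfy (2) within*

*(i) $15\,C^{1/2+(\delta/c_0)^{1/8}}\lceil\log_2(2/\varepsilon)\rceil$ iterations, if $0<\delta\le4^{-8}c_0$;*

*(ii) $41\sqrt C\,\lceil\log_2(2/\varepsilon)\rceil$ iterations, if $\delta\le c_0(4+\log C)^{-8}$.*

## 4 Complexity without a global quadratic model

We now let the Hessian change by large factors along the path. Assume that $f$ is convex and twice continuously differentiable on an open convex domain. Assume also that the level set $\mathcal L=\{x: f(x)\le f(x^0)\}$ is compact with diameter at most $D$, and that $\nabla^2f\preceq LI$ on $\mathcal L$. We replace (3) by a local condition with parameters $\Gamma>0$ and $\sigma\in[0,3/2]$.

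**Condition $(S_\sigma)$.** Let $x\in\mathcal L$, $\tau>0$ and $M=\nabla^2f(x)+I/\tau$. Whenever $\delta=\Gamma\tau^\sigma\|y-x\|_M\le1$, the point $y$ belongs to the domain of $f$, and
$$-\delta M\preceq\nabla^2f(y)-\nabla^2f(x)\preceq\delta M .$$

Examples are given in Sect. 5. For the analysis we scale the variables so that $L=1$. This replaces $\Gamma$ by $\Gamma L^{-\sigma}$ and $D$ by $D\sqrt L$.

Fix an integer $J\ge4$ and build all blocks with $\eta=1/J$. For $0\le j\le J$, define
$$\tau_j=4^{(1-\eta)j},\qquad r_j(x)=\|\nabla f(x)\|_{(\nabla^2f(x)+I/\tau_j)^{-1}},\qquad R_j=\frac{c_1}{J^{13}\,\Gamma\,\tau_j^\sigma}.$$
Note that $\tau_J=4^{J-1}$.

**Lemma 5** *There are absolute constants $c_1,c_2\in(0,1/8]$ with the following property. Let $x\in\mathcal L$, $1\le j\le J$ and $r=r_j(x)\le R_j$. Then the block of order $j$ started at $x$ stays in the domain of $f$. Its last point $x'$ and the point $x$ satisfy:*

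*(i) $f(x)-f(x')\ge c_2r^2$.*

*(ii) $r_j(x')\le2r$ and $f(x)-f^*\le4r^2+4Dr/\sqrt{\tau_j}$.*

*(iii) If $\nabla^2f(x)\succeq20I/\tau_j$, then $r_j(x')\le r/2$ and $f(x)-f^*\le4r^2$.*

*Proof* Assume that $r>0$. Set $g=\nabla f(x)$, $H=\nabla^2f(x)$, $\tau=\tau_j$ and $M=H+I/\tau$. Let $\delta=\zeta J^{-8}$, where $\zeta\le c_0$ is a small absolute constant, and let
$$U=\{y:\ \|y-x\|_M\le\delta/(\Gamma\tau^\sigma)\}.$$
By $(S_\sigma)$, the map $e(y)=\nabla f(y)-g-H(y-x)$ satisfies (9) on $U$. Extend it to $\mathbb R^n$ by composing it with the projection onto $U$ in the norm $\|\cdot\|_M$. This preserves (9).

By (11), the iterates for the extended map stay within distance $\mathcal O(J^5r)$ of $x$. The radius of $U$ is $(\zeta/c_1)J^5R_j$. We choose $c_1$ after $\zeta$, so small that $U$ contains these iterates and also the ball $U'=\{y:\|y-x\|_M\le4r\}$. The iterates then coincide with those of steepest descent for $f$, and (10) gives
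$$\|x'-x-\bar d\|_M\lesssim\zeta r,\qquad\|\nabla f(x')-p(H)g\|_{M^{-1}}\lesssim\zeta r. \tag{20}$$

(i) Let $m(d)=g^Td+\frac12d^THd$. Then $m(\bar d)=-\frac12g^T\chi(H)g$, where $\chi(w)=(1-p(w)^2)/w$. Lemma 2(iv) gives $\chi(w)\gtrsim1/(w+1/\tau)$, so $-m(\bar d)\gtrsim r^2$. Since $\|\bar d\|_M\lesssim r$, (20) implies
$$f(x')-f(x)\le m(x'-x)+\tfrac\delta2\|x'-x\|_M^2\le m(\bar d)+\mathcal O(\zeta r^2).$$
A small $\zeta$ gives (i).

(ii) We have $\nabla^2f(x')+I/\tau\succeq(1-\delta)M$. By (20),
$$r_j(x')\le(1-\delta)^{-1/2}\big(\|p(H)\|+\mathcal O(\zeta)\big)\,r, \tag{21}$$
which is at most $2r$ for small $\zeta$.

The function $\psi(y)=f(y)+\|y-x\|^2/(2\tau)$ has Hessian at least $\frac34M$ on $U'$. On the boundary of $U'$, therefore, $\psi\ge f(x)-4r^2+6r^2>\psi(x)$. So $\psi$ has a minimizer $y$ inside $U'$. This point belongs to $\mathcal L$, and
$$\|\nabla f(y)\|=\|y-x\|/\tau\le4r/\sqrt\tau.$$
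By convexity, $f(x)-f(y)\le4r^2$ and $f(y)-f^*\le4Dr/\sqrt\tau$.

(iii) Now $\|p(H)\|\le1/4$ in (21), so $r_j(x')\le r/2$ for small $\zeta$. Also $\nabla^2f\succeq(\frac{20}{21}-\delta)M\succeq\frac34M$ on $U'$. The argument of (ii), applied to $f$ instead of $\psi$, places a minimizer of $f$ in $U'$. Hence $f(x)-f^*\le4r^2$. □

The quantity $r_j(x)$ cannot be observed, but by (i) a small decrease of $f$ certifies that it was small. The algorithm lengthens the blocks while this happens. The block of order $0$ is defined as a single step of length $1$.

**Algorithm**

Data: $x=x^0$, $J\ge4$, $j=0$.

WHILE $j\le J$

  Apply the block of order $j$ from $x$, obtaining $x'$.

  IF $f(x)-f(x')>c_2(R_j/32)^2$, set $j=0$ (a *reset*).

  ELSE set $j=j+1$.

  $x=x'$.

END

A reset changes only the order of the next block. The point $x'$ is always kept.

**Lemma 6** *No block ends with a larger value of $f$ than it started with. Every block of order $j\ge1$ starts at a point with $r_j(x)\le R_j$. If the algorithm stops, its last point satisfies $r_J(x)\le R_J$.*

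*Proof* We use induction on the blocks. For order $0$, the bound $\nabla^2f\preceq I$ on the compact set $\mathcal L$ gives the usual properties of a short step. The step stays in $\mathcal L$, and
$$f(x)-f(x')\ge\tfrac12\|\nabla f(x)\|^2,\qquad r_0(x')\le\|\nabla f(x')\|\le\|\nabla f(x)\|. \tag{22}$$
For order $j\ge1$, Lemma 5 applies by the induction hypothesis.

In both cases $f(x')\le f(x)$, and if there is no reset then $r_j(x')\le R_j/16$. For $j<J$ we have $\tau_{j+1}\le4\tau_j$. Since $\sigma\le3/2$,
$$r_{j+1}(x')\le2r_j(x')\le R_j/8\le R_{j+1}.\qquad\square$$

Call a *cycle* the sequence of blocks from order $0$ to the next reset or to the stop. A cycle has at most $2^{J+1}=4\sqrt{\tau_J}$ steps.

**Theorem 2** *In the setting of this section, assume $(S_0)$ and $\nabla^2f\succeq\mu I$ on $\mathcal L$, with $\mu>0$. Set $C=L/\mu$ and $\Delta=f(x^0)-f^*$, and let $J$ be the smallest integer with $4^{J-1}\ge20C$. Run the algorithm, and after it stops repeat the block of order $J$. Then (2) is satisfied after*
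$$\mathcal O\Big(\sqrt C\,\big(\Gamma^2\Delta\log^{26}(2C)+\log(2/\varepsilon)\big)\Big)$$
*steepest descent steps, with an absolute implied constant.*

*Proof* Each reset decreases $f$ by an amount $\gtrsim\Gamma^{-2}J^{-26}$. So the algorithm stops after $\mathcal O(1+\Gamma^2\Delta J^{26})$ cycles, each with $\mathcal O(\sqrt C)$ steps.

At its last point, $r=r_J(x)\le R_J$, and $c_2r^2\le\Delta$ by Lemma 5(i). By Lemma 5(iii), each further block at least halves $r_J$. After $i$ such blocks, $f-f^*\le4^{1-i}\Delta/c_2$. □

**Theorem 3** *In the setting of this section, assume $(S_\sigma)$ with $\sigma\in[1/2,3/2]$. Set $\Theta=\max\{1,\Gamma DL^{1/2-\sigma}\}$, increasing $\Gamma$ if necessary so that $\Theta=\Gamma DL^{1/2-\sigma}$. Let $0<\varepsilon\le1/(2\Theta)$, and let $J\ge4$ be the smallest integer with $\Theta\,4^{(J-1)(\sigma+1/2)}\ge1/\varepsilon$. Then the algorithm reaches a point with $f(x)-f^*\le\varepsilon LD^2$ after*
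$$\mathcal O\Big(\Theta^{\frac1{2\sigma+1}}\ \varepsilon^{-\frac{2\sigma}{2\sigma+1}}\ \log^{14}(1/\varepsilon)\Big)$$
*steepest descent steps, with an absolute implied constant.*

*Proof* After scaling, $L=1$ and $\Gamma D=\Theta$, so $R_J\le D/(8\Theta\tau_J^\sigma)$. If the algorithm stops, Lemmas 6 and 5(ii) give
$$f(x)-f^*\le4R_J^2+\frac{4DR_J}{\sqrt{\tau_J}}\le\frac{D^2}{\Theta\,\tau_J^{\sigma+1/2}}\le\varepsilon D^2 .$$

It remains to count the resets. Set
$$A=\frac D{R_J\sqrt{\tau_J}}=\frac{J^{13}\,\Theta\,\tau_J^{\sigma-1/2}}{c_1}\ge1 .$$
As $\sigma\ge1/2$, we have $D/(R_j\sqrt{\tau_j})\le A$ for all $j\le J$. We claim that a block which causes a reset satisfies
$$f(x)-f(x')\gtrsim(f(x)-f^*)/A. \tag{23}$$

For $j\ge1$ the decrease is $\gtrsim R_j^2$, while Lemma 5(ii) gives $f(x)-f^*\le8AR_j^2$.

For $j=0$ the decrease is $\gtrsim R_0^2$. By (22) and convexity it is also at least $(f(x)-f^*)^2/(2D^2)$. The geometric mean of these two bounds gives (23).

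Since $f(x^0)-f^*\le D^2/2$, the target is reached within $\mathcal O(A\log(1/\varepsilon))$ cycles, that is, within
$$\mathcal O\big(J^{13}\,\Theta\,\tau_J^\sigma\log(1/\varepsilon)\big)$$
steps. By the choice of $J$, we have $\tau_J\lesssim(\Theta\varepsilon)^{-2/(2\sigma+1)}$ and $J\lesssim\log(1/\varepsilon)$. □

**Remark** The counting of cycles follows the standard analyses of damped and regularized Newton methods [6, 7, 8, 16]. Lemma 4 is what allows each Newton step to be replaced by gradient steps on $f$ itself.

## 5 Applications and limitations

We verify $(S_\sigma)$ for four classes of convex functions. Write $h=y-x$, $H=\nabla^2f(x)$ and $\delta=\Gamma\tau^\sigma\|h\|_M\in(0,1]$. Note that $\|h\|_H\le\|h\|_M$ and $\|h\|\le\sqrt\tau\,\|h\|_M$. In the last three classes the domain is $\mathbb R^n$.

**Self-concordant functions.** Let $f$ be standard self-concordant, that is, closed and convex with $|D^3f(x)[h,h,h]|\le2\|h\|_H^3$. If $s=\|h\|_H<1$, then $y$ belongs to the domain and
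$$(1-s)^2H\preceq\nabla^2f(y)\preceq(1-s)^{-2}H,$$
see [16, Sect. 5.1]. For $s\le1/4$, both factors are within $4s$ of one. So $(S_0)$ holds with $\Gamma=4$.

**Quasi-self-concordant functions [5].** These satisfy $|D^3f(x)[u,u,h]|\le M_1\|u\|_H^2\|h\|$. Integrating along the segment from $x$ to $y$ gives
$$e^{-M_1\|h\|}H\preceq\nabla^2f(y)\preceq e^{M_1\|h\|}H.$$
With $\Gamma=2M_1$ and $\sigma=1/2$ we have $M_1\|h\|\le\delta/2$, so $(S_{1/2})$ holds. The logistic loss $\frac1m\sum_{i=1}^m\log(1+e^{-a_i^Tx})$ belongs to this class with $M_1=\max_i\|a_i\|$, for arbitrary data and with or without a convex quadratic regularizer.

**Lipschitz third derivative.** Let $M_3$ be the Lipschitz constant. We use an argument of Nesterov [17]. By convexity and Taylor's formula,
$$0\preceq\nabla^2f(x\mp h/\delta)\preceq H\mp\frac1\delta D^3f(x)[h]+\frac{M_3\|h\|^2}{2\delta^2}I .$$
This bounds $\pm D^3f(x)[h]$, and a second use of Taylor's formula gives
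$$\pm\big(\nabla^2f(y)-H\big)\preceq\delta H+\frac{M_3\|h\|^2}\delta I .$$
With $\Gamma=\sqrt{M_3}$ and $\sigma=1$ we have $M_3\|h\|^2\le\delta^2/\tau$, so $(S_1)$ holds.

**Lipschitz Hessian.** Let $M_2$ be the Lipschitz constant. With $\Gamma=M_2$ and $\sigma=3/2$ we have $M_2\|h\|\le\delta/\tau$, so $(S_{3/2})$ holds. This is the only one of the four cases in which the perturbation is small in the Euclidean operator norm, as it is in [11, 15].

**Corollary 2** *Let $f$ be convex. Assume that its initial level set is compact with diameter at most $D$, and that $\nabla^2f\preceq LI$ on this set.*

*(i) If $f$ is standard self-concordant and $\nabla^2f\succeq\mu I$ on the level set, then steepest descent satisfies (2) in $\mathcal O(\sqrt C(\Delta\log^{26}(2C)+\log(2/\varepsilon)))$ steps.*

*(ii) In each case below, and for $0<\varepsilon\le1/(2\Theta)$, steepest descent reaches $f(x)-f^*\le\varepsilon LD^2$ within the listed number of steps multiplied by $\mathcal O(\log^{14}(1/\varepsilon))$.*

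| Class | $\Theta$ | Steps |
|---|---|---|
| Quasi-self-concordant | $\max\{1,2M_1D\}$ | $\Theta^{1/2}\varepsilon^{-1/2}$ |
| Lipschitz third derivative | $\max\{1,D\sqrt{M_3/L}\}$ | $\Theta^{1/3}\varepsilon^{-2/3}$ |
| Lipschitz Hessian | $\max\{1,M_2D/L\}$ | $\Theta^{1/4}\varepsilon^{-3/4}$ |

These are complexity bounds in exact arithmetic. The constants and the powers of $\eta$ and of the logarithms have not been optimized, and the thresholds of Sect. 4 are too conservative for practical use.

We have not shown that the exponent of $C$ must exceed $1/2$ for nearly quadratic functions with a fixed $\delta>0$. Some loss is, however, unavoidable for any argument that uses only (9), as ours does.

Indeed, (9) allows nonsymmetric linear maps with eigenvalues $w(1\pm is)$, where $|s|\le\delta\le1/2$ and, after scaling, $1\le w\le C$. Suppose that a list of $k$ steps halves the residual for all these maps, and let $P$ be its polynomial. Let $T$ be the triangle with vertices $0$ and $C(1\pm i\delta)$. Then $P(0)=1$, while $|P|\le1/2$ on the part of $T$ where $\operatorname{Re}z\ge1$. Hence $\max_T|P'|\ge\frac14\max_T|P|$. The smallest angle of $T$ is $\phi=2\arctan\delta$, and the Markov inequality for domains with corners [18, 19] states that
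$$\max_T|P'|\le c(\delta)\,C^{-1}k^{2-\phi/\pi}\max_T|P|.$$
So for such maps the exponent is at least $1/(2-\phi/\pi)$, which is about $\frac12+\frac{\delta}{2\pi}$. The best exponent for gradient maps remains open. By Theorem 1, it tends to $1/2$ as $\delta\to0$.
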